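# The Computational Cost of Optimal Shrinkage in Linear Panel Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon (2020) shrinks the fixed effects of $J$ units in $T$ periods using a $T\times T$ hyperparameter that minimizes an unbiased risk estimate, and shows that this attains the oracle risk of the class. I ask whether that risk can be attained in polynomial time. Let $\kappa$ bound the ratio of the largest to the smallest eigenvalue of the known noise variances. For every $\kappa>1$, approximate minimization of the risk estimate is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time choice of the hyperparameter has vanishing worst-case regret when $J$ is polynomial in $T$. Nevertheless, under a fourth moment bound, an estimator outside the class has regret $T^{O(d)}/\sqrt J$ and is computable in time polynomial in $J$ and $T^d$, where $d$ is of order $\sqrt\kappa\log(4\kappa)$. Under standard conjectures on noisy parities, this exponent is optimal for large $\kappa$ up to the logarithm.

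## 1 Introduction

Estimates of teacher, firm and neighborhood effects rest on few observations per unit, so they are usually shrunk before use. When the effects drift over time, the relevant model is

$$Y_{ijt}=x_{ijt}'\beta+\alpha_{jt}+\varepsilon_{ijt},\qquad i\le n_{jt},\quad j\le J,\quad t\le T.$$

Kwon (2020) estimates the $\alpha_{jt}$ by a Gaussian posterior mean whose prior covariance $\Lambda$ minimizes an unbiased risk estimate (URE). Asymptotically this does as well as an oracle that picks $\Lambda$ knowing the true effects, however the effects are related to the cell sizes $n_{jt}$.

The guarantee concerns the global minimum of a nonconvex function of $T(T+1)/2$ variables. Can any efficient procedure deliver it, and what determines the cost? The answer depends on the ratio $\kappa$ of the largest to the smallest noise variance. With homoskedastic individual errors, this is the ratio of the largest to the smallest cell size. I prove three results.

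First, choosing $\Lambda$ is intractable as soon as cell sizes may differ. For $\kappa=1$ the minimizer has a closed form. For every $\kappa>1$, even with diagonal variances, the minimum of the URE is NP-hard to approximate. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time rule for choosing $\Lambda$ has worst-case regret bounded away from zero when $J$ is polynomial in $T$.

Second, the oracle risk can be attained without choosing $\Lambda$. For bounded $\kappa$ and under a fourth moment condition, a semidefinite program of polynomial size gives an estimator whose regret is at most a polynomial in $T$ divided by $\sqrt J$. The exponent of $T$ is $O(\sqrt\kappa\log(4\kappa))$ and does not grow with the desired accuracy.

Third, under standard average-case conjectures, an exponent of order $\sqrt\kappa$ is necessary for large $\kappa$. This holds for the running time when the variances are diagonal, and for the number of units needed by any polynomial-time estimator when they are not. With unlimited computation, $J/T^2\to\infty$ suffices for every fixed $\kappa$.

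These are worst-case results. The constants are not optimized, and I do not claim that the semidefinite program is practical.

## 2 Normal means model

I work with the usual reduction of the panel model. The least squares estimates $y_j\in\mathbb R^T$ are independent, with unknown nonrandom means $\theta_j$ and known positive definite variances $M_j$. The leading case is $M_j\propto\operatorname{diag}(n_{j1}^{-1},\dots,n_{jT}^{-1})$. Normality is imposed only where stated. The class of estimators is

$$\widehat\theta_j(\Lambda)=\Lambda(\Lambda+M_j)^{-1}y_j,\qquad\Lambda\ge0.$$

Write $\varepsilon_j=y_j-\theta_j$ and $\operatorname{av}=J^{-1}\sum_{j\le J}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\sigma_1$ is the operator norm. The letter $K$ denotes an absolute constant that may change between occurrences. Throughout, $T\ge2$.

### 2.1 Risk criteria

Since $T$ varies, I measure loss per effect: $\ell(\widehat\theta)=T^{-1}\operatorname{av}\|\widehat\theta_j-\theta_j\|^2$. Put $\ell(\Lambda)=\ell(\widehat\theta(\Lambda))$ and $R(\Lambda)=E\ell(\Lambda)$. An unbiased estimate of $R(\Lambda)$ is

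$$\mathbf{URE}(\Lambda)=T^{-1}\operatorname{av}\left\{\operatorname{tr}M_j-2\operatorname{tr}((\Lambda+M_j)^{-1}M_j^2)+\|M_j(\Lambda+M_j)^{-1}y_j\|^2\right\}.$$

The *regret* of an arbitrary estimator is $E\ell(\widehat\theta)-E\inf_\Lambda\ell(\Lambda)$. A *tuning rule* computes some $\widehat\Lambda\ge0$ from the data and reports $\widehat\theta(\widehat\Lambda)$.

Algorithms may be randomized, and they read real data through binary expansions. The digits they read can be simulated with polynomial overhead and negligible total variation error for all distributions used below. I leave this discretization implicit.

## 3 Previous work

Xie et al. (2012) prove the optimality of URE tuning for $T=1$, where the search over $\Lambda$ is one-dimensional. Brown et al. (2018) treat a two-way model with a fixed number of hyperparameters. Kwon (2020) proves optimality for fixed $T$, derives first-order conditions, and observes that tuning gets harder as $T$ grows. Ghosh et al. (2025) give finite-sample regret bounds for URE minimizers. I know of no earlier hardness result or polynomial-time oracle guarantee for Kwon's class. A grid search takes time exponential in $T^2$.

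The closest algorithm is that of Hazan et al. (2015), for prediction with missing features. They replace a matrix inverse by a truncated Neumann series and fit its coefficients freely. The degree grows like $\log(1/\epsilon)$ at accuracy $\epsilon$, which gives quasi-polynomial sample complexity. Theorem 4.2 below needs only a fixed degree.

Several ingredients are borrowed:

- The idea that leaving a class can remove NP-hardness goes back to Pitt and Valiant (1988).
- The relaxation is of the type introduced by Lasserre (2001). Chandrasekaran and Jordan (2013) and Barak and Moitra (2016) study the statistical price of relaxations, and the latter connect it to random XOR formulas.
- Offsetting optimism by the variance of a mixture is familiar from Leung and Barron (2006) and Dai et al. (2012).
- Lemma 4.1 is the algebra behind the iteration of Peaceman and Rachford (1955).
- Lai et al. (2024) encode graph problems in quadratic optimization over subspaces, as Appendix B does over contractions.
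- The chains in Appendix D are in the spirit of the encodings of computations by matrices in Berry et al. (2007) and Harrow et al. (2009).

## 4 Computing optimal shrinkage

**Assumption 4.1** (Boundedness). *With $s=\sqrt\kappa\ge1$, for all $j$,*

*(i) $s^{-1}I\le M_j\le sI$, and*

*(ii) $E\|y_j\|^4\le b^2T^2$.*

Part (i) bounds the variance ratio by $\kappa$ and fixes the unit of measurement. Define

$$Z_j=(I-M_j)(I+M_j)^{-1},\qquad N_j=\tfrac12(I-Z_j),\qquad\rho=\frac{s-1}{s+1}.$$

Then (i) is equivalent to $\sigma_1(Z_j)\le\rho$. The map $\Lambda\mapsto C=(I-\Lambda)(I+\Lambda)^{-1}$ sends the positive semidefinite matrices onto a dense subset of $\mathcal C=\{C=C':\sigma_1(C)\le1\}$.

**Lemma 4.1.** *Let $X_j(C)=(I-CZ_j)^{-1}(I+C)$, $F_j(C)=(I-CZ_j)^{-1}C$ and $\bar y_j=\frac12(I+Z_j)y_j$. Then $\operatorname{var}(\bar y_j)=\frac14(I-Z_j^2)$ and*

$$\widehat\theta_j(\Lambda)=y_j-N_jX_j(C)y_j=\bar y_j-(I-Z_j)F_j(C)\bar y_j.\tag{1}$$

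*Proof.* We have $\Lambda=2(I+C)^{-1}-I$ and $M_j=2(I+Z_j)^{-1}-I$. The latter gives the variance. Together they give $(I+C)(\Lambda+M_j)(I+Z_j)=2(I-CZ_j)$, so $M_j(\Lambda+M_j)^{-1}=N_jX_j(C)$. Finally, $X_j=I+F_j(I+Z_j)$. □

By (1), the functions $\ell$, $R$ and $\mathbf{URE}$ extend continuously to $\mathcal C$ with unchanged infima. The next result is the benchmark for unlimited computation.

**Proposition 4.1.** *Under Assumption 4.1,*

$$E\sup_{\mathcal C}|\mathbf{URE}-\ell|+E\sup_{\mathcal C}|\ell-R|\le Kb\kappa^{3/2}\,T/\sqrt J.$$

*A minimizer of $\mathbf{URE}$ over $\mathcal C$ has regret at most twice this bound.*

### 4.1 Hardness of the minimization problem

When $\kappa=1$, the URE is minimized by the positive part of $\operatorname{av}y_jy_j'-I$, which gives an estimator of the type of Efron and Morris (1972). Any fixed amount of heteroskedasticity changes this.

**Theorem 4.1** (Hardness of tuning). *For every $\kappa>1$ there is $c>0$ such that the following hold, even for diagonal $M_j$ satisfying Assumption 4.1(i).*

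*(i) Computing $\inf_\Lambda\mathbf{URE}(\Lambda)$ to within $c$ is NP-hard.*

*(ii) Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every polynomial-time tuning rule and every $a>0$, there are Gaussian instances with arbitrarily large $T$, $J\ge T^a$ and $|\theta_{jt}|\le2$ on which the regret exceeds $c$.*

*Remark 4.1.* Part (ii) does not depend on the criterion used for tuning. It covers moment estimators, and any search on the likelihood or the URE that stops in polynomial time.

### 4.2 A relaxed URE estimator

Treat a symmetric matrix $C$ and a square matrix $X$ as indeterminates, and define the polynomials

$$U_j(X)=\operatorname{tr}M_j-2\operatorname{tr}(N_jXM_j)+\|N_jXy_j\|^2,\qquad H_j=X-I-C(I+Z_jX).$$

The equation $H_j=0$ has the unique solution $X=X_j(C)$, and $T\cdot\mathbf{URE}=\operatorname{av}U_j(X_j(C))$. I replace evaluation at a point by linear functionals that obey some of the rules of an expectation.

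Let $d=\lceil3\sqrt\kappa\log(4\kappa)\rceil$. Consider linear functionals $L_1,\dots,L_J$ on the polynomials in $(C,X)$ of degree at most $2d+4$, subject to:

- **(a)** $L_j[1]=1$, and $L_j[p^2]\ge0$ whenever $\deg p\le d+2$;
- **(b)** $L_j\|Cv\|^2\le L_j\|v\|^2$ and $L_j\|Xv\|^2\le4\kappa L_j\|v\|^2$ for every $T$-vector $v$ of polynomials of degree at most $d+1$;
- **(c)** $L_j[p]$ does not depend on $j$ when $p$ involves only $C$;
- **(d)** $L_j\|H_j\|^2\le J^{-2}$.

Minimizing $\operatorname{av}L_j[U_j(X)]$ under (a)–(d) is a semidefinite program. Take any feasible point, chosen measurably, whose value is within $1/J$ of the minimum. The *relaxed URE estimator* is

$$\widehat\theta^{\mathrm R}_j=y_j-N_jL_j[X]\,y_j.$$

**Theorem 4.2** (Oracle risk in polynomial time). *Under Assumption 4.1,*

$$E\ell(\widehat\theta^{\mathrm R})-E\inf_\Lambda\ell(\Lambda)\le Kb\kappa^{3/2}\,\frac{T^{2d+3}}{\sqrt J}.$$

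*The estimator is computable in time polynomial in $J$, $T^d$ and the length of the input.*

For fixed $\kappa$ and $b$, the regret therefore vanishes when $J/T^{4d+6}\to\infty$. This includes the instances of Theorem 4.1(ii) with $a>4d+6$, on which efficient tuning rules fail.

*Remark 4.2.* The proof does not show that the relaxation is tight, and by Theorem 4.1(i) it cannot always be tight unless $\mathrm P=\mathrm{NP}$. Instead, the objective equals the risk estimate evaluated at $L_j[X]$ plus a variance term $V$. Up to small sampling errors, the components of degree above $d+1$ can fit the noise only by $Ks^{11}\rho^dV$. Once this factor is below one, the variance term pays for them. This is why $d$ need not grow with $J$.

### 4.3 Dependence on the variance ratio

The lower bounds use two conjectures. In each, the task is to distinguish independent labeled examples from the same examples with independent uniform labels in $\{\pm1\}$. An algorithm *succeeds* if the difference of its acceptance probabilities stays bounded away from zero as $n\to\infty$. The noise $e$ equals $-1$ with probability $0.1$ and $1$ otherwise, independently across examples.

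**Assumption 4.2** (Noisy XOR). *There is $\gamma\in(0,1)$ with the following property for each fixed $k\ge3/\gamma$. Let $x\in\{\pm1\}^n$ be uniform, and let an example be a uniform tuple $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$ with label $e\,x_{i_1}\cdots x_{i_k}$. No polynomial-time algorithm succeeds with $n^{\gamma k}$ examples.*

**Assumption 4.3** (Sparse noisy parity). *There is $\gamma\in(0,1)$ with the following property for each fixed $k\ge3/\gamma$. Let $S\subset\{1,\dots,n\}$ be a uniform set of size $k$, and let an example be a uniform $z\in\{\pm1\}^n$ with label $e\prod_{i\in S}z_i$. No algorithm succeeds in time $n^{\gamma k}$.*

The first conjecture descends from Feige (2002) and Alekhnovich (2003). Lower bounds in restricted models support it up to about $n^{k/2}$ examples (Schoenebeck, 2008; Feldman et al., 2018). The easy instances of Błasiok et al. (2026) use specially constructed tuples, not random ones. For the second problem, the fastest known methods take time $n^{\Omega(k)}$ (Valiant, 2015).

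**Theorem 4.3** (Necessity of the exponent). *There are an absolute constant $B$, and constants $c>0$ and $\kappa_0$ depending only on $\gamma$, such that the following hold for $\kappa\ge\kappa_0$ and each integer $1\le a\le c\sqrt\kappa$. Consider Gaussian instances satisfying Assumption 4.1(i), with $J=T^a$ and $|\theta_{jt}|\le B\kappa^{1/4}$.*

*(i) Under Assumption 4.2, every polynomial-time estimator has regret greater than $1$ on some such instances with arbitrarily large $T$.*

*(ii) Under Assumption 4.3, the same holds, with diagonal $M_j$, for every estimator that runs in time $T^{c\sqrt\kappa}$.*

*Remark 4.3.* These instances satisfy Assumption 4.1(ii) with $b=K\sqrt\kappa$, so the exact URE minimizer has vanishing regret on them when $a\ge3$. Under Assumption 4.2 and for large $\kappa$, the smallest exponent $a$ at which a polynomial-time estimator has vanishing worst-case regret lies between $c\sqrt\kappa$ and $K\sqrt\kappa\log(4\kappa)$.

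### Further questions

I have not closed the logarithmic gap in Remark 4.3. For diagonal variances, Theorem 4.3 bounds the running time but not the number of units. I have also not treated estimated centering or restrictions on $\Lambda$.

## Appendix A Proof of Proposition 4.1

Put $\delta=bT^2/\sqrt J$.

**Lemma A.1.** *Let $A_j:\mathcal C\to\mathbb R^{T\times T}$ be nonrandom, bounded by $\lambda$ and $\lambda$-Lipschitz, all in operator norm. Let each of $(p_j)$ and $(q_j)$ be one of the sequences $(y_j)$ and $(\varepsilon_j)$. Then*

$$E\sup_{C\in\mathcal C}\left|\operatorname{av}\left(p_j'A_j(C)q_j-E\,p_j'A_j(C)q_j\right)\right|\le K\lambda\delta.$$

*Proof.* By symmetrization, it suffices to bound the process $\operatorname{av}\xi_jp_j'A_j(C)q_j$ with independent uniform signs $\xi_j$. Let $h^2=\operatorname{av}\|p_j\|^2\|q_j\|^2$. Given the data, the process is sub-Gaussian for the metric $\lambda hJ^{-1/2}\sigma_1(C-\widetilde C)$. Its standard deviation at $C=0$ is at most $\lambda hJ^{-1/2}$.

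The set $\mathcal C$ is a unit ball of dimension at most $T^2$, so $(3/r)^{T^2}$ balls of radius $r\le1$ cover it. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the conditional expectation of the supremum by $K\lambda hT/\sqrt J$. Finally, $Eh\le4bT$ because $E\|\varepsilon_j\|^4\le16E\|y_j\|^4$. □

Define $G_j(C)=(I-CZ_j)^{-1}$ and $W_j(C)=I+Z_jX_j(C)=G_j(C)'(I+Z_j)$. Since $(1-\rho)^{-1}\le s$ and $(1+\rho)/(1-\rho)=s$,

$$\sigma_1(G_j)\le s,\quad\sigma_1(X_j)\le2s,\quad\sigma_1(W_j)\le s,\quad\sigma_1(W_j^{-1})\le s,\quad\tfrac1{2s}I\le N_j\le I.\tag{2}$$

The identity $G_j(C)-G_j(\widetilde C)=G_j(C)(C-\widetilde C)Z_jG_j(\widetilde C)$ shows that $G_j$, $W_j$ and $X_j$ are $3s^2$-Lipschitz. Hence Lemma A.1 applies with $\lambda=Ks^3$ to any product of nonrandom contractions and at most two of these matrices or their transposes.

Let $\phi_j(X)=\varepsilon_j'N_jXy_j-\operatorname{tr}(N_jXM_j)$. This is linear in $X$ and has mean zero for nonrandom $X$. Expanding the square gives

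$$\|y_j-N_jXy_j-\theta_j\|^2=U_j(X)+\|\varepsilon_j\|^2-\operatorname{tr}M_j-2\phi_j(X).\tag{3}$$

Apply Lemma A.1 to $\|\varepsilon_j\|^2$, $\varepsilon_j'N_jX_j(C)y_j$ and $\|N_jX_j(C)y_j\|^2$, and divide by $T$. This proves the displayed bound. The loss of a URE minimizer exceeds $\inf\ell$ by at most $2\sup|\mathbf{URE}-\ell|$. □

## Appendix B Proof of Theorem 4.1

There is $\gamma_0>0$ such that it is NP-hard to compute, to within $\gamma_0n$, the independence number $\alpha$ of a graph with $n$ vertices and maximum degree three (Chlebík and Chlebíková, 2006). Fix such a graph. Let $q\ge\max(2,1/\rho)$ be a large integer that does not depend on the graph.

**The periods.** Introduce one period for each vertex $t$, with coordinate vector $e_t$. The other periods come in blocks of size $3q^8$. Give each edge a block, shared by its endpoints, and add private blocks until each vertex has three. Let $u_t$ be the indicator of these three blocks divided by $3q^4$. Define $f_t$ in the same way from three further private blocks.

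Then $T\le19q^8n$. The vectors $e_t,u_t,f_t$ have unit length and are mutually orthogonal, except that $u_t'u_r=1/3$ when $\{t,r\}$ is an edge. Put $\epsilon=1-0.999^2$ and

$$\Psi(C)=\sum_t\left\{(u_t'Ce_t)^2+(1-\epsilon)(f_t'Ce_t)^2\right\}.$$

**Lemma B.1.** *We have $\max_{\mathcal C}\Psi=(1-\epsilon)n+\epsilon\alpha$, and some maximizer has $\|C\|^2=2n$.*

*Proof.* Take $c_t=u_t$ on a maximum independent set and $c_t=f_t$ elsewhere. These vectors are orthonormal, so $C=\sum_t(c_te_t'+e_tc_t')$ belongs to $\mathcal C$, has $\|C\|^2=2n$, and attains the stated value.

For arbitrary $C\in\mathcal C$, let $c_t=Ce_t$, and let $\widetilde c_t$ be its projection on the span of $u_t$ and $f_t$. Put $x_t=u_t'c_t$ and $g_t=1-\|\widetilde c_t\|^2\in[0,1]$. Then $\|c_t-\widetilde c_t\|^2\le g_t$. Since $I-C^2\ge0$ and $1-\|c_t\|^2\le g_t$, we also have $|c_t'c_r|\le\sqrt{g_tg_r}$ for $t\ne r$. On an edge, therefore,

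$$\tfrac13|x_tx_r|=|\widetilde c_t'\widetilde c_r|\le\tfrac32\left(\sqrt{g_t}+\sqrt{g_r}\right).$$

Summing over edges gives $\sum_{\text{edges}}x_t^2x_r^2\le122\sum_tg_t$.

The multilinear function $\sum_tp_t-\sum_{\text{edges}}p_tp_r$ is maximized over $[0,1]^n$ at a corner. There it is at most $\alpha$, as one sees by deleting an endpoint of each included edge. Hence $\sum_tx_t^2\le\alpha+122\sum_tg_t$, and

$$\Psi(C)=(1-\epsilon)\Big(n-\sum_tg_t\Big)+\epsilon\sum_tx_t^2\le(1-\epsilon)n+\epsilon\alpha,$$

because $123\epsilon<1$. □

**The units.** List the vectors $u_t$ and $0.999f_t$ as $a_1,\dots,a_{2n}$, and let $t(i)$ be the vertex of $a_i$. Their Gram matrix is at most $2I$.

Let $\eta\in\{\pm1\}^{2n}$, $\zeta\in\{\pm1\}^n$ and $\xi$ be independent. The vector $\xi$ has a sign in each block period and is zero in the vertex periods. Within each of the three vectors, the signs are uniform and pairwise independent. Rows of Hadamard matrices realize this on a uniform sample space of size at most $16T^3$. With $\circ$ denoting the entrywise product, define

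$$v=\sum_i\eta_ia_i,\qquad w=\tfrac12\xi+\sum_i\eta_i\zeta_{t(i)}a_i,$$

$$Z=Z_0+Z_1,\qquad Z_0=q^{-1}\sum_t\zeta_te_te_t',\qquad Z_1=q^2\operatorname{diag}(\xi\circ v).$$

For each point of the sample space, create the same number of units, with

$$M=(I-Z)(I+Z)^{-1},\qquad\theta=2(I+Z)^{-1}w.$$

Both $v$ and $w-\xi/2$ have norm at most $2\sqrt n$ and entries at most $q^{-4}$ in absolute value. Thus $\sigma_1(Z_1)\le q^{-2}$, $\sigma_1(Z)\le1/q\le\rho$ and $|\theta_t|\le2$. The matrix $M$ is diagonal.

**The risk.** In this step $E$ also averages over units. Write $\approx$ for equality up to $K(\sqrt n\|C\|+\|C\|^2/q)$, with $K$ independent of $q$.

For a given unit, $\bar y$ has mean $w$, and $w-\theta=-Mw$. With $r=(I-Z)Mw$, Lemma 4.1 gives

$$T\{R(C)-R(0)\}=2E[r'Fw]-\tfrac12E\operatorname{tr}[(I-Z^2)(I-Z)F]+E\|(I-Z)F\bar y\|^2.\tag{4}$$

Let $P$ project on the block periods. Then $Eww'=\frac14P+\sum_ia_ia_i'\le\frac94I$ and $\frac18I\le E\bar y\bar y'\le3I$. The singular values of $(I-Z)(I-CZ)^{-1}$ lie in $[1/3,3]$. So the last term of (4) lies between $\|C\|^2/72$ and $27\|C\|^2$.

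Write $F=C+C\widetilde ZC$, where $\widetilde Z=Z(I-CZ)^{-1}$. Then

$$\sigma_1(\widetilde Z)\le2/q,\qquad\sigma_1(\widetilde Z-Z_0)\le3/q^2.$$

Since $EZ=EZ^3=0$ and $\|Z^2\|\le K\sqrt n$, the middle term of (4) is $\approx-\frac12\operatorname{tr}C$.

For the first term, use $(1-z)^2/(1+z)=1-3z+4z^2/(1+z)$. The vector $w$ is supported on the block periods, $\|w\|\le Kq^4\sqrt n$, and $Z_1\xi=q^2v$. Therefore

$$r=w-\tfrac32q^2v+r_1,\qquad\|r_1\|\le K\sqrt n.$$

Using $E\|Cw\|^2\le\frac94\|C\|^2$ and $\|Eww'-\frac14I\|\le K\sqrt n$, we obtain

$$E[r_1'Fw]\approx0,\qquad2E[w'Fw]\approx\tfrac12\operatorname{tr}C.$$

Moreover $Ewv'=0$, so

$$q^2E[v'Fw]\approx q^2E[v'CZ_0Cw]=q\sum_i(a_i'Ce_{t(i)})^2=q\Psi(C).$$

The traces cancel in (4). For large $q$, the positive term $\|C\|^2/72$ absorbs the errors up to $Kn$, giving

$$-Kn\le T\{R(C)-R(0)\}+3q\Psi(C)\le K(n+\|C\|^2).$$

By Lemma B.1,

$$\left|T\{\min_{\mathcal C}R-R(0)\}+3q\{(1-\epsilon)n+\epsilon\alpha\}\right|\le Kn.$$

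Fix $q$ so large that $(K+1)/(3q\epsilon)<\gamma_0$. Since $R(0)$ is computable, it is NP-hard to compute $\min R$ to within $c_0=1/(19q^8)$. Set $c=c_0/4$.

**Part (i).** Replace each unit by units with data $y=\theta+M^{1/2}\widetilde\xi$, where $\widetilde\xi$ runs over a sample space of $T$ pairwise independent uniform signs. The URE is quadratic in the data and unbiased, so on this data set it equals $R$ identically. By (2), rounding the data to rationals changes it negligibly.

**Part (ii).** Suppose a tuning rule has regret at most $c$ on all the stated instances with $T$ large. Repeat the units until $J\ge T^{\max(a,3)}$, simulate Gaussian data, and run the rule. Since $E\inf\ell\le\min R$, Proposition 4.1 gives

$$E\,R(\widehat\Lambda)-\min R\le c+E\sup|\ell-R|=c+o(1).$$

The reduction knows $\theta$, so it can evaluate the function $R$ at $\widehat\Lambda$. By Markov's inequality, this value is within $c_0$ of $\min R$ with probability at least $2/3$ for large $n$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. □

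## Appendix C Proof of Theorem 4.2

For a vector or matrix $v$ of polynomials of degree at most $d+2$, let $\|v\|_j=(L_j\|v\|^2)^{1/2}$. By (a), this is a seminorm satisfying Cauchy–Schwarz, and $\|L_jv\|\le\|v\|_j$. Multiplication on either side by a constant matrix $A$ increases it by a factor of at most $\sigma_1(A)$.

By (b) and (c), $\bar C=L_j[C]$ belongs to $\mathcal C$ and does not depend on $j$. Put $\Delta=C-\bar C$. For $\deg v\le d+1$,

$$\|Cv\|_j\le\|v\|_j,\qquad\|\Delta v\|_j\le2\|v\|_j.\tag{5}$$

The matrix $\Omega=L_j[\Delta^2]$ does not depend on $j$ either, and $0\le\Omega\le4I$. Let $\omega=\operatorname{tr}\Omega=\|\Delta\|_j^2$. Below, $G_j$ and $W_j$ are evaluated at $\bar C$. Define

$$\widehat X_j=L_j[X],\qquad Y_j=X-X_j(\bar C),\qquad V_j=\|N_j(X-\widehat X_j)y_j\|_j^2,\qquad V=\operatorname{av}V_j.$$

**Step 1: the basic inequality.** We have $L_j[U_j(X)]=U_j(\widehat X_j)+V_j$. For every $C^*\in\mathcal C$, evaluation at $(C^*,X_j(C^*))$ is feasible. Near-optimality, (3) and $\widehat X_j=X_j(\bar C)+L_jY_j$ give

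$$T\{\ell(\widehat\theta^{\mathrm R})-\inf\ell\}\le\frac1J-V+4\sup_{C^*\in\mathcal C}|\operatorname{av}\phi_j(X_j(C^*))|+2|\operatorname{av}L_j\phi_j(Y_j)|.\tag{6}$$

The supremum has expectation at most $Ks^3\delta$.

Since $H_j$ vanishes at $(\bar C,X_j(\bar C))$, subtraction gives the first of the following polynomial identities. Substituting $C=\bar C+\Delta$ gives the second.

$$Y_j=\Delta W_j+CZ_jY_j+H_j,\tag{7}$$

$$Y_j=G_j(\Delta W_j+\Delta Z_jY_j+H_j).\tag{8}$$

**Step 2: the variance controls $\Delta$.** Apply $L_j$ to (8) and use $L_j\Delta=0$ to obtain

$$L_j[Y_j]y_j=G_jL_j\big[\Delta Z_j(X-\widehat X_j)y_j+H_jy_j\big].$$

Let $h_j=\sqrt{V_j}+\|y_j\|/J$. By (2), $\|(X-\widehat X_j)y_j\|_j\le2s\sqrt{V_j}$. Since $Y_j=(X-\widehat X_j)+L_jY_j$, (5) and (d) give the first bound below. Then (7) gives the second.

$$\|Y_jy_j\|_j\le6s^2h_j,\qquad\|\Delta W_jy_j\|_j\le13s^2h_j.\tag{9}$$

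As functions of a nonrandom point of $\mathcal C$, define

$$\Sigma_1=\operatorname{av}G_j'N_j\varepsilon_j\varepsilon_j'N_jG_j,\qquad\Sigma_2=\operatorname{av}W_jy_jy_j'W_j'.$$

By (2), $E\Sigma_1\le s^3I$ and $E\Sigma_2\ge s^{-3}I$ at every point. Let $\nu$ be the supremum over $\mathcal C$ of the sum of the absolute entries of $\Sigma_1-E\Sigma_1$ and $\Sigma_2-E\Sigma_2$. Lemma A.1, applied to each entry, gives $E\nu\le Ks^3T^2\delta$. Put

$$Q=V+\nu+J^{-2}(1+\operatorname{av}\|y_j\|^2),$$

so that $\operatorname{av}h_j^2\le2Q$. The entries of $\Omega$ are at most $4$ in absolute value. By (9),

$$s^{-3}\omega-4\nu\le\operatorname{tr}(\Omega\Sigma_2(\bar C))=\operatorname{av}\|\Delta W_jy_j\|_j^2\le338s^4Q.$$

Consequently,

$$\omega\le342s^7Q,\qquad\operatorname{av}\|\Delta G_j'N_j\varepsilon_j\|_j^2=\operatorname{tr}(\Omega\Sigma_1(\bar C))\le s^3\omega+4\nu\le346s^{10}Q.\tag{10}$$

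Also, (7) gives $(1-\rho)\|Y_j\|_j\le s\sqrt\omega+1/J$. Hence

$$\|Y_j\|_j\le s^2(\sqrt\omega+\sqrt Q).\tag{11}$$

**Step 3: expansion.** Iterate (7) $d$ times and substitute the result in the right side of (8). This gives $Y_j=\Pi_j+\mathcal R_j+\widetilde H_j$, where

$$\begin{aligned}\Pi_j&=G_j\Delta\Big\{I+Z_j\sum_{l=0}^{d-1}(CZ_j)^l\Delta\Big\}W_j,\\ \mathcal R_j&=G_j\Delta Z_j(CZ_j)^dY_j,\\ \widetilde H_j&=G_j\Big\{I+\Delta Z_j\sum_{l=0}^{d-1}(CZ_j)^l\Big\}H_j.\end{aligned}$$

In $\Pi_j$, expand each $C$ and $\Delta$ into its $T^2$ entries. This yields at most $2T^{2d+2}$ terms of the form $m\,G_jB_jW_j$. Here $B_j$ is a nonrandom contraction, and $m$ is a product of at most $d+1$ entries of $C$ and $\Delta$, at most two of them from $\Delta$.

By (5), $|L_jm|\le4$. By (c), $L_jm$ does not depend on $j$, so it can be taken outside the average. Lemma A.1 is uniform over $\mathcal C$ and therefore covers the random point $\bar C$. It gives

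$$E|\operatorname{av}L_j\phi_j(\Pi_j)|\le Ks^3T^{2d+2}\delta.\tag{12}$$

Next, $\|\widetilde H_j\|_j\le3s^2/J$ and $E\|y_j\varepsilon_j'-M_j\|\le2bT$. Hence

$$E|\operatorname{av}L_j\phi_j(\widetilde H_j)|\le6s^2bT/J.\tag{13}$$

For $\mathcal R_j$, move the leading $\Delta$ to the side of the noise. Cauchy–Schwarz and (5) give

$$|L_j\phi_j(\mathcal R_j)|\le\rho^d\left\{\|\Delta G_j'N_j\varepsilon_j\|_j\,\|Y_jy_j\|_j+\|\Delta G_j'N_jM_j\|_j\,\|Y_j\|_j\right\}.$$

By (9) and (10), the first product has average at most $158s^7Q$. By (10) and (11), the second is at most $s^4\sqrt\omega(\sqrt\omega+\sqrt Q)\le361s^{11}Q$. Since $\rho\le e^{-2/s}$, the choice of $d$ ensures $\rho^d\le(2s)^{-12}$. Therefore

$$2|\operatorname{av}L_j\phi_j(\mathcal R_j)|\le1040s^{11}\rho^dQ\le Q.\tag{14}$$

**Step 4: conclusion.** Insert (12)–(14) in (6). The term $V$ cancels, and $E(Q-V)\le Ks^3T^2\delta+J^{-2}(1+bT)$. Assumption 4.1 implies $b\ge1/s$, so every remaining term has expectation at most $Ks^3T^{2d+2}\delta$. Dividing by $T$ proves the regret bound.

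**Running time.** Use the values of the $L_j$ on nonconstant monomials as variables, identifying those equated by (c). There are $JT^{O(d)}$ variables. By (a) and (b), each is at most $(2s)^{2d+4}$ in absolute value.

Let $L^\circ$ integrate against the uniform distribution on the cube of half-width $1/(8JT)$ around $(C,X)=(0,I)$. On this cube, $\sigma_1(C)\le1/8$, $\sigma_1(X)\le9/8$ and $\|H_j\|\le1/(2J)$. The orthonormal product Legendre polynomials of degree at most $d+2$ for this cube have coefficients of size $(JT)^{O(d)}$. Hence $L^\circ[p^2]$ is at least $(JT)^{-O(d)}$ times the squared norm of the coefficients of $p$.

It follows that the feasible set contains a ball of radius $(JT)^{-O(d)}$ around $L_1=\dots=L_J=L^\circ$. Its constraints are semidefinite inequalities of size $T^{O(d)}$. Given these inner and outer radii, the ellipsoid method finds a feasible point within $1/J$ of the minimum in the stated time (Grötschel et al., 1988). □

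## Appendix D Proof of Theorem 4.3

Decreasing $\kappa$ if necessary, assume that $s$ is an integer. Put $k=\lfloor s/10^4\rfloor$. The construction lets the oracle compute a parity that predicts the sign of the correlation between two effects.

### D.1 Two effects with an unknown sign

For $\tau\in\{\pm1\}$, let

$$A_\tau=\begin{pmatrix}1/2&-\tau/8\\-\tau/8&1/2\end{pmatrix},\qquad\vartheta\mid\tau\sim N\big(0,A_\tau(I-A_\tau)^{-1}\big),\qquad u\mid\vartheta\sim N(\vartheta,I_2).$$

Given $\tau$, the posterior mean is $A_\tau u$ and its risk is $\operatorname{tr}A_\tau=1$. The coordinates of $u$ have variance $\sigma^2=32/15$ and correlation $-\tau/4$.

Suppose $\tau$ differs from a given sign $\chi$ with probability $0.1$. Then

$$E\|A_\chi u-\vartheta\|^2=1+0.1\cdot\tfrac1{16}E\|u\|^2=1+\tfrac2{75}.\tag{15}$$

Suppose instead that $\tau$ is uniform and unobserved. Then $\operatorname{var}(\tau\mid u)=\operatorname{sech}^2(u_1u_2/8)\ge1-u_1^2u_2^2/64$. Since $E[\|u\|^2u_1^2u_2^2]=\frac{15}2\sigma^6$, the Bayes risk is

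$$1+\tfrac1{64}E\big[\operatorname{var}(\tau\mid u)\|u\|^2\big]\ge1+\tfrac{11}{225}>1.048.\tag{16}$$

### D.2 Chains

Divide the periods into *end* and *inner* periods. Let $D$ be diagonal, with entry $\sqrt s$ in end periods and $1$ in inner periods. I use variances

$$M=D(I-Z)(I+Z)^{-1}D,$$

where $Z$ is symmetric, vanishes on the end periods, and satisfies $Z^2=\rho^2I$ on the inner periods. The eigenvalues of $M$ are $s$ and $1/s$.

The class of estimators is equivariant under this rescaling, through $\Lambda\mapsto D\Lambda D$. I therefore apply (1) to $D^{-1}y$ with this $Z$, and give squared errors in end periods the weight $s$.

A *chain* consists of orthonormal vectors $v_0,\dots,v_{2m+1}$, with $1\le m\le k$. The first and last are coordinate vectors of end periods, and the others are supported on inner periods. The matrices act as follows:

- $Z$ exchanges $v_{2l-1}$ and $v_{2l}$ with factor $\pm\rho$, for $1\le l\le m$;
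- $C$ exchanges $v_{2l}$ and $v_{2l+1}$ with factor $\pm1$, for $1\le l\le m$;
- $C$ exchanges $v_0$ and $v_1$ with factor $\pm\rho^{-m}/4$.

The last factor is at most one in absolute value, since $\rho^m\ge1-2m/s$. Let $\chi$ be the product of all the signs. Given a label $\tau$, draw the two rescaled end effects as $\vartheta$ in Section D.1, and set the inner effects to zero.

The span of the chain is invariant under $C$ and $Z$. In its basis, $F=\sum_{l\ge0}(CZ)^lC$ is symmetric. Its nonzero entries above the diagonal are at $(i,i+2l+1)$ with $i$ even, and they are at most one in absolute value. Thus each row has one nonzero entry in an end column and at most $m$ in inner columns. Also $F_{0,2m+1}=\chi/4$.

The end coordinates of $\bar y$ are $u/2$. The inner coordinates are independent of these and of each other, with mean zero and variance $(1-\rho^2)/4\le1/s$. By (1), the end estimates equal $A_\chi u$ plus independent centered noise of total variance at most $2m/s$.

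Each inner coordinate of $F\bar y$ has second moment at most $8/15+m/s\le1$. The expected squared error in the inner coordinates is therefore at most $4m/s+16m\le17m$. If $\tau=e\chi$, (15) bounds the total weighted error on the chain by

$$s\left(1+\tfrac2{75}\right)+19m<1.029s.$$

Now condition the prior on $\|\vartheta\|\le B$, an event whose probability does not depend on $\tau$. The last bound increases by a factor of at most $1/P(\|\vartheta\|\le B)$. The Bayes rule for the truncated prior takes values in the disc of radius $B$. Evaluating it under the original prior shows that the bound in (16) decreases by at most $4E[\|\vartheta\|^2;\|\vartheta\|>B]$. Fix an absolute $B$ such that:

- **(P)** if $\tau=e\chi$, the estimator indexed by $C$ has expected weighted error at most $1.03s$ on the chain;
- **(N)** if $\tau$ is uniform and independent of the rest of the instance, every estimator has expected weighted error at least $1.045s$ in the two end periods.

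Statement (P) also holds for a chain with zero effects, because only the variance part of the error then remains.

Each reduction below selects a unit and a chain at random. It projects the two rescaled end estimates on the disc of radius $B$, which cannot increase their error. It then accepts with probability equal to their squared error divided by $4B^2$. By (N), this test succeeds provided the expected weighted error is at most $1.035s$ when the labels are noisy parities.

### D.3 Part (i)

Suppose that a polynomial-time estimator has regret at most $1$ on all the stated instances with $T$ large. Index the periods by $(l,i,\pm)$ with $l\le k$ and $i\le n$, so that $T=2kn$. The end periods are $(1,i,-)$ and $(k,i,+)$.

To build a unit, read examples from Assumption 4.2. Keep a tuple if, in each position, its index differs from those already kept in that position. Stop when $\lceil0.999n\rceil$ tuples are kept. Each example is kept with probability at least $1000^{-k}$, so all $J$ units require $O_k(Jn)$ examples with probability tending to one. The selection does not use the labels.

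Complete each unit with dummy tuples, so that each index occurs exactly once in each position. For every tuple and every $l<k$, let $Z_j$ exchange $(l,i_l,+)$ and $(l+1,i_{l+1},-)$ with factor $\rho$. Draw the end effects of a kept tuple using its label, set all other effects to zero, and simulate the data.

Suppose the labels come from $x$. Let $C$ exchange $(l,i,-)$ and $(l,i,+)$ with factor $x_i$, multiplied by $\rho^{-(k-1)}/4$ when $l=1$. This one matrix turns every tuple of every unit into a chain with $\chi=x_{i_1}\cdots x_{i_k}$.

By (P), the oracle's expected squared error per unit is at most $1.03sn$. The regret bound holds conditionally on each instance, so the estimator's is at most $1.03sn+T$. On a random kept tuple of a random unit, the expected weighted error is thus at most

$$(1.03s+2k)/0.999<1.035s.$$

The test succeeds in polynomial time with $O_k(n^{a+1})$ examples. For small $c$ and large $\kappa_0$ we have $a+1<\gamma k$, which contradicts Assumption 4.2.

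### D.4 Part (ii)

Suppose that an estimator running in time $T^{c\sqrt\kappa}$ has regret at most $1$ on all the stated diagonal instances with $T$ large. Let $p=\lfloor n/k\rfloor$ and $n'=n+(p-1)k$. Take $p$ pairs of end periods, and one pair of inner periods for each $i\le n'$. Then $T=2n'+2p\le6kp$ for large $n$.

For unit $j$, draw a uniform $z_j\in\{\pm1\}^{n'}$, and set $Z_j=\rho z_{ji}\operatorname{diag}(1,-1)$ on inner pair $i$. The matrix $M_j$ is diagonal. On this pair, $Z_j$ exchanges $g_i=(1,1)'/\sqrt2$ and $h_i=(1,-1)'/\sqrt2$ with factor $\rho z_{ji}$.

Draw disjoint sets $S_1,\dots,S_p\subset\{1,\dots,n'\}$ of size $k$ uniformly. In unit $j$, draw the effects of end pair $r$ using an independently corrupted label $e\prod_{i\in S_r}z_{ji}$. All inner effects are zero.

For $S_r=\{i_1,\dots,i_k\}$, form a chain from the first period of end pair $r$, the vectors $g_{i_1},h_{i_1},\dots,g_{i_k},h_{i_k}$, and the second period of that pair. Define $C$ on these chains with positive signs, so that $\chi=\prod_{i\in S_r}z_{ji}$. Set $C=I$ on the unused pairs, where the estimate is then exactly zero. By (P) and the regret bound, the estimator's expected weighted error on a random end pair of a random unit is at most

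$$1.03s+T/p<1.035s.$$

Now take $J$ examples from Assumption 4.3. Choose $r$ uniformly, and generate the other $p-1$ sets together with their variables and labels. Place the $n$ input variables in the remaining positions, and use the input labels for end pair $r$. Apply the test to that pair.

If the input labels are noisy parities, the instance has the distribution just described and is independent of $r$, so the last bound applies. If they are uniform, (N) applies. The test therefore succeeds, in time polynomial in $T^{c\sqrt\kappa}$ with an absolute exponent. For small $c$ and large $\kappa_0$ this time is eventually below $n^{\gamma k}$, which contradicts Assumption 4.3. □
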